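# On complexity of improving upon linear decision rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multi-stage linear stochastic programs whose right hand side is driven by $T$ independent disturbances, each uniform on an explicitly listed finite set. An algorithm has *amplification factor* $\Theta$ if its policy is feasible with a prescribed probability and costs no more than the best always feasible policy for $\Theta$ times larger disturbances. Decision rules linear in the indicators of the outcomes have factor $O(\min\{T,\log N\})$, where $N$ is the input length. Our main result is that, under the randomized exponential time hypothesis, no polynomial time algorithm improves this order in the worst case. Running time $N^p$ forces a factor of order at least $T/p$ when $T$ is fixed, and $(\log N)/p$ when $T$ is unrestricted. If the technology matrices are also random, then under the same hypothesis no polynomial time algorithm has factor $N^{o(1)}$.

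**Key words:** multi-stage stochastic programming, linear decision rules, fixed recourse, chance constraints, hardness of approximation, exponential time hypothesis.

## 1 Introduction

When decisions are spread over time and the data become known gradually, one has to choose a policy. Even a short horizon makes the set of policies too large to search, and the usual remedy is to search over a small class and accept a loss. This paper asks how much of that loss a better algorithm could avoid.

Let $\omega_1,\dots,\omega_T$ be independent and uniformly distributed on a set $\Omega$ with $r$ elements. We encode $\omega_t$ by its centered indicator vector $\xi_t:=e_{\omega_t}-r^{-1}\mathbf 1\in\mathbb R^r$ and put $\xi(\omega):=(\xi_1,\dots,\xi_T)$. A *policy* is a collection $y=(y_0,\dots,y_T)$ in which the vector $y_t$ is a function of $\omega_{[t]}:=(\omega_1,\dots,\omega_t)$. For $\theta\ge0$ consider the problem

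$$
\operatorname*{Min}_{y(\cdot)}\ \mathbb E\langle c,y(\omega)\rangle\quad\text{s.t.}\quad Ay(\omega)\ge b+\theta B\xi(\omega)\ \ \text{for all }\omega. \tag{SP$_\theta$}
$$

The problem of interest is (SP$_1$). It covers stagewise independent right hand sides with $r$ equally likely realizations per stage, and linear autoregressive processes driven by them. The data are rational and are given explicitly, with $m$ constraints and total binary length $N$. The optimal value $\mathrm{Opt}(\theta)$ is nondecreasing in $\theta$, since a policy can be mixed with its own mean.

Four questions suggest themselves.

(i) *What is a solution of moderate accuracy?* Shapiro and Nemirovski [20] expressed the belief that such solutions of multi-stage problems cannot be found efficiently, but left the notion undefined. Errors in the objective are not informative here, since a restricted class of policies may contain no feasible policy at all. As is customary in robust optimization [2], we measure the loss by scaling the uncertainty.

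Fix $\varepsilon\in(0,1/2]$. An algorithm, possibly randomized, receives the data and then $\omega_1,\omega_2,\dots$, and must output $y_t$ before it sees $\omega_{t+1}$. Its running time is its total time on one scenario. We say that it has *amplification factor* $\Theta=\Theta(T,N)\ge1$ if, whenever $\mathrm{Opt}(\Theta)$ is finite, its decisions satisfy the constraints of (SP$_1$) with probability at least $1-\varepsilon$ and have expected cost at most $\mathrm{Opt}(\Theta)$. Thus factor 100 only asks us to cope with disturbances that are one percent of those which can be withstood.

(ii) *How good are linear decision rules?* These are the policies affine in $\xi$. They were revived in [3] and were recommended in [20] on grounds of tractability, with no claim about their quality. Their loss on a given instance can be estimated by duality [15]. In Section 2 we show, by fairly elementary means, that their factor is at most $\min\{T,O(1)\log(N/\varepsilon)\}$. This serves as our benchmark.

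(iii) *Can an efficient method do substantially better?* There are many candidates. They include polynomial, two-stage and constant depth decision rules [5, 6, 11], stochastic approximation [16, 22], and dual dynamic programming [17]. The bounds in [16, 17, 22] are exponential in the horizon, the state dimension, or the inverse accuracy. On the negative side, two-stage problems are #P-hard to solve exactly or very accurately [8, 12], and multi-stage problems with decision dependent distributions are PSPACE-hard [8]. These results do not exclude a polynomial time algorithm with factor $2$, or even $1.01$.

Our main result, Theorem 3, answers the question in the negative, assuming the randomized exponential time hypothesis. An algorithm with running time $O(N^p)$ has worst-case factor at least of order $T/p$ for fixed $T$, and at least of order $(\log N)/p$ in general. *In this sense linear decision rules are, up to a constant depending on the degree of the polynomial, the best polynomial time method for* (SP$_1$).

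The closest statement known to us concerns two-stage robust covering problems. For budgeted uncertainty sets, El Housni and Goyal [9] showed that affine policies match the hardness bound of [10] on the cost ratio. For general uncertainty sets their cost ratio can be polynomially large [4]. In those problems the difficulty lies in the worst case over the uncertainty set. In ours, half of the scenarios may be discarded, and the difficulty comes from nonanticipativity.

(iv) *What changes if the coefficients of earlier decisions are random too?* In Section 4 we show, under the same hypothesis, that then no factor $N^{o(1)}$ is attainable in polynomial time.

Our lower bounds use the sum-check protocol of Lund, Fortnow, Karloff and Nisan [18], written as a linear program by means of local distributions in the manner of Sherali and Adams [21]. Interactive proofs were applied to discrete stochastic optimization in [7], and reductions of subexponential size were used for quasi-polynomial lower bounds in [1]. The new ingredient is a way to keep the protocol sound after the disturbances have been scaled down, which in effect lets the decision maker falsify almost all of the random challenges.

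Throughout, $O(1)$ denotes absolute constants and $\log$ is to base 2.

## 2 What can be achieved by simple decision rules?

We begin by splitting the horizon. Divide $\{1,\dots,T\}$ into $\Theta:=\lceil T/k\rceil$ blocks of at most $k$ stages. For a block $I$, consider (SP$_\Theta$) with $\xi_t$ replaced by zero for $t\notin I$, and with decisions depending only on $\omega_I:=(\omega_t)_{t\in I}$. This is a linear program with at most $r^k$ scenarios. If $y^*$ is feasible for (SP$_\Theta$), then $\mathbb E[y^*\mid\omega_I]$ is a feasible policy for this program and has the same cost. Hence the average of optimal solutions of the $\Theta$ block programs costs at most $\mathrm{Opt}(\Theta)$. This average is feasible for (SP$_1$), and for $k=1$ it is a linear decision rule.

For long horizons more can be said. Consider a linear rule $y=\bar y+X\xi$, where $X$ is block triangular so that $y_t$ depends only on $\xi_1,\dots,\xi_t$. Let $v_{tz}\in\mathbb R^{rT}$ have $e_z-r^{-1}\mathbf 1$ in block $t$ and zeros elsewhere. The slack of constraint $i$ of (SP$_1$) is $\sigma_i+\sum_t d_{it}(\omega_t)$, where

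$$
\sigma_i:=(A\bar y-b)_i,\qquad d_{it}(z):=\big((AX-B)v_{tz}\big)_i,\qquad \mathbb E\,d_{it}(\omega_t)=0 .
$$

We control it by a polyhedral variant of the Bernstein approximation [19]. Put $J:=1+\lceil\ln(m/\varepsilon)\rceil$ and

$$
\varphi(d,\alpha):=\max_{j=0,\dots,T}\big\{2(j/T)|d|-(j/T)^2\alpha\big\}.
$$

Minimize $\langle c,\bar y\rangle$ over $\bar y$, $X$ and $\alpha\in\mathbb R^m_+$ subject to

$$
d_{it}(z)\ge-\alpha_i,\qquad \sigma_i\ge J\alpha_i+\sum_{t=1}^T\mathbb E\,\varphi\big(d_{it}(\omega_t),\alpha_i\big)\qquad\text{for all }i,t,z. \tag{2.1}
$$

This is a linear program of polynomial size.

**The approximation is safe.** Let $\psi(x):=x^2$ for $|x|\le1$ and $\psi(x):=2|x|-1$ otherwise. Then $\varphi(x,1)\le\psi(x)\le\varphi(x,1)+1/T$, and $e^{-x}\le1-x+\psi(x)$ for $x\ge-1$. If $\alpha_i>0$, independence and Markov's inequality give

$$
\mathrm{Prob}\Big\{\sigma_i+\sum_td_{it}(\omega_t)<0\Big\}\le\exp\Big(-\frac{\sigma_i}{\alpha_i}+\sum_t\mathbb E\,\psi\Big(\frac{d_{it}(\omega_t)}{\alpha_i}\Big)\Big)\le e^{1-J}\le\frac\varepsilon m .
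$$

If $\alpha_i=0$, then all $d_{it}$ vanish and $\sigma_i\ge0$. So every solution of (2.1) is feasible for (SP$_1$) with probability at least $1-\varepsilon$.

**The approximation loses a logarithmic factor.** Put

$$
\delta:=(4rT)^{-2},\qquad\Gamma:=m/\delta,\qquad\Theta:=4J+6\ln\Gamma+2 .
$$

Let $y^*$ be feasible for (SP$_\Theta$), with slack $s(\omega):=Ay^*(\omega)-b-\Theta B\xi(\omega)\ge0$, and let $\bar s:=\mathbb Es$. We construct a solution of (2.1) with $\bar y=\mathbb Ey^*$, so that $\sigma=\bar s$ and the cost is that of $y^*$. The idea is to take the linear part of $y^*$ after removing the scenarios with very large slacks.

By Markov's inequality, the event $\{s\le\Gamma\bar s\}$ has probability at least $1-\delta$. Let $Q$ be the law of $\omega$ conditioned on this event. Generate $\zeta\sim Q$ sequentially, drawing $\zeta_t$ from $Q(\cdot\mid\zeta_{[t-1]})$ by a maximal coupling with $\omega_t$. Then $\zeta_{[t]}$ is independent of $\omega_{t+1},\dots,\omega_T$. The probability that $\zeta_t\ne\omega_t$ equals the total variation distance between the laws of $\zeta_{[t]}$ and $(\zeta_{[t-1]},\omega_t)$. Both laws are within $\delta$ of uniform, so this probability is at most $2\delta$.

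On the span $\mathcal E$ of the vectors $v_{tz}$ define the linear maps

$$
Y:=r\,\mathbb E[y^*(\zeta)\xi(\omega)^{\mathsf T}],\qquad M:=r\,\mathbb E[\xi(\zeta)\xi(\omega)^{\mathsf T}],\qquad K:=r\,\mathbb E[s(\zeta)\xi(\omega)^{\mathsf T}].
$$

Then $K=AY-\Theta BM$, and $Y$ and $M$ are block triangular. The map $r\,\mathbb E[\xi\xi^{\mathsf T}]$ is the identity on $\mathcal E$, and $\mathbb E\|\xi(\zeta)-\xi(\omega)\|_1\le4T\delta$. Hence $\|Mv-v\|_1\le(4rT)^{-1}\|v\|_1$ on $\mathcal E$. It follows that $M$ is invertible on $\mathcal E$ and

$$
\|M^{-1}v_{tz}-v_{tz}\|_1\le(rT)^{-1}. \tag{2.2}
$$

Take $X:=\Theta^{-1}YM^{-1}$. It is block triangular, and $AX-B=\Theta^{-1}KM^{-1}$ on $\mathcal E$.

Fix $i$ and take $\alpha_i:=4\bar s_i/\Theta$. If $\bar s_i=0$, then row $i$ of $K$ vanishes and (2.1) holds for this $i$. Otherwise let $f:=s_i(\zeta)/(2\bar s_i)$, so that $0\le f\le\Gamma/2$ and $\mathbb Ef\le1$. Let

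$$
x_t(z):=\mathbb E[f\mid\omega_t=z]-\mathbb Ef\ \ge-1 .
$$

We have $(Kv_{tz})_i=2\bar s_ix_t(z)$ and $|(Kv)_i|\le2r\bar s_i\|v\|_1$. Therefore (2.2) gives

$$
d_{it}(z)/\alpha_i=\tfrac12\big(x_t(z)+\epsilon_t(z)\big)\ge-1,\qquad|\epsilon_t(z)|\le1/T .
$$

We bound the $x_t$ by the entropy argument of [13]. The function $u(\omega):=1+\mathbb E[f\mid\omega]-\mathbb Ef$ is a probability density bounded by $\Gamma$, and its marginal densities are $1+x_t$. Put $\chi(x):=(1+x)\ln(1+x)-x$. Superadditivity of relative entropy with respect to a product measure yields

$$
\sum_t\mathbb E\,\chi(x_t(\omega_t))\le\mathbb E[u\ln u]\le\ln\Gamma .
$$

The standard inequality $\chi(x)\ge x^2/(2+2x/3)$ implies $\psi\le3\chi$ on $[-1,\infty)$. By convexity of $\psi$, the right hand side of the second inequality in (2.1) is thus at most

$$
\alpha_i\big(J+\tfrac12(3\ln\Gamma+1)\big)=\bar s_i=\sigma_i ,
$$

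as required.

Finally, all the auxiliary programs are bounded below when $\mathrm{Opt}(\Theta)$ is finite. Indeed, the means of their solutions satisfy $A\bar y\ge b$, and a direction $v$ with $Av\ge0$ and $\langle c,v\rangle<0$ would make (SP$_\Theta$) unbounded. We have arrived at the following benchmark.

**Theorem 1** (a) *For every integer $k\ge1$, factor $\lceil T/k\rceil$ is attained in time $N^{O(1)k}$ by a policy that is feasible in all scenarios.*

(b) *Factor $\min\{T,O(1)\log(N/\varepsilon)\}$ is attained by a linear decision rule, which can be computed in time polynomial in $N$ and $\log(1/\varepsilon)$.*

## 3 Complexity of doing better

Let $\Phi$ be a formula in conjunctive normal form with $n$ variables, at most three literals per clause, and at most three occurrences of each variable. We call such formulas *sparse*. Let $\ell\le3n$ be the number of clauses and $\#\Phi$ the number of satisfying assignments. We assume that $n$ exceeds a suitable absolute constant. Fix a prime $q\in[n^5,2n^5]$ and integers $k\ge2$ and $\Theta\ge1$ such that

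$$
T:=4k\Theta\le n .
$$

We construct a problem in which the decision maker must defend the claim that $q$ divides $\#\Phi$ against $k$ random challenges.

The obstacle is the following. At amplitude $\theta=\Theta$, the right hand side at stage $t$ will be the indicator of a challenge. At amplitude $1$ it becomes a mixture, with weight $1/\Theta$ on the actual challenge and the remaining weight spread uniformly. The decision maker can correlate the uniform part with her earlier commitments, and a challenge known in advance tests nothing.

We therefore run the protocol on all $k$-element sets of stages at once, and we attach a random tag to each challenge. In the analysis, the tags will locate $k$ stages at which the challenges are genuine. The linear program has to represent jointly all the tag bits that this search reads, so the search must read few of them.

### 3.1 Counting by polynomials

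Let $\mathbb F$ be the field with $q$ elements, and put

$$
g:=\lceil\tfrac14\log n\rceil,\qquad h:=\lceil n/(gk)\rceil,\qquad H:=\{0,\dots,2^g-1\}\subset\mathbb F .
$$

Add unused variables to $\Phi$ to bring their number to $gkh$. This multiplies $\#\Phi$ by a power of two and does not affect divisibility by $q$. Grouping the variables $g$ at a time, we identify the assignments with the points of $H^{kh}$.

By interpolation, the truth value of clause $i$ is given on $H^{kh}$ by a polynomial $P_i$ in at most three coordinates, of degree less than $2^g$ in each. The product $P:=P_1\cdots P_\ell$ has degree at most $D:=3g2^g$ in each coordinate. For $v\in\mathbb F^j$, $0\le j\le kh$, put

$$
S(v):=\sum_{z\in H^{kh-j}}P(v,z).
$$

Then $S(\emptyset)=0$ if and only if $q$ divides $\#\Phi$, and $S(v)=P(v)$ for $j=kh$. For $j<kh$, the function $z\mapsto S(v,z)$ on $\mathbb F$ is a polynomial of degree at most $D$, and its sum over $H$ is $S(v)$.

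### 3.2 The multi-stage program

Put $L:=\lceil\log((\ell+1)T^2)\rceil$ and $\Omega:=\mathbb F^h\times\{0,1\}^L$. We write $\omega_t=(a_t,\tau_t)$ and call $a_t$ the *challenge* and $\tau_t$ the *tag*. For $U\subset\{1,\dots,T\}$ with $|U|\le k$, let $a_U$ be the concatenation of the $a_t$, $t\in U$, in increasing order of $t$. We set $\max\emptyset:=0$.

We introduce formal *symbols*. Each has a finite range, a *date*, and a *true value*, which depends on the scenario only up to that date.

| Symbol | Indices | Range | Date | True value |
|---|---|---|---|---|
| $\beta_{t,i}$ | $1\le t\le T$, $1\le i\le L$ | $\{0,1\}$ | $t$ | bit $i$ of $\tau_t$ |
| $Z_t$ | $1\le t\le T$ | $\Omega$ | $t$ | $\omega_t$ |
| $V_{U,w}$ | $\lvert U\rvert<k$, $w\in\mathbb F^i$, $0\le i\le h$; or $\lvert U\rvert=k$, $w=\emptyset$ | $\mathbb F$ | $\max U$ | $S(a_U,w)$ |
| $G_{U,w}$ | $\lvert U\rvert<k$, $w\in\mathbb F^i$, $0\le i<h$ | polynomials of degree $\le D$ | $\max U$ | $S(a_U,w,\cdot)$ |
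| $\Pi_{U,i}$ | $\lvert U\rvert=k$, $0\le i\le\ell$ | $\mathbb F$ | $\max U$ | $(P_1\cdots P_i)(a_U)$ |

We call the $\beta_{t,i}$ *bits* and the other symbols *large*, and we abbreviate $V_U:=V_{U,\emptyset}$. Each of the following relations, for each choice of indices for which it makes sense, is a *rule*.

(R1) $\beta_{t,i}$ is bit $i$ of the tag of $Z_t$.

(R2) $V_{U,w}=\sum_{z\in H}G_{U,w}(z)$; and $V_{U,(w,z)}=G_{U,w}(z)$ for $z\in\mathbb F$.

(R3) For $t>\max U$ and $w\in\mathbb F^h$: if the challenge of $Z_t$ is $w$, then $V_{U\cup\{t\}}=V_{U,w}$.

(R4) $\Pi_{U,0}=1$; $\Pi_{U,\ell}=V_U$; and $\Pi_{U,i}=\Pi_{U,i-1}P_i$, where $P_i$ is evaluated at the challenges of the $Z_t$, $t\in U$. At most three of these $Z_t$ are involved.

(R5) $V_\emptyset=0$.

Every rule involves at most five symbols. The true values always satisfy (R1)–(R4), and they satisfy (R5) exactly when $q$ divides $\#\Phi$.

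Put $W:=T+kL$. A *context* is a set $C$ consisting of at most five large symbols and, for each $t$, an initial segment $\beta_{t,1},\dots,\beta_{t,l_t}$ of the bits, where $l_t\ge0$ and $\sum_tl_t\le W+2L$.

The decision variables are numbers $\mu_C(\alpha)\ge0$, one for each context $C$ and each assignment $\alpha$ of values to its symbols. They are chosen at the stage equal to the latest date in $C$. The constraints are

$$
\mu_\emptyset=1,\qquad\mu_C(\alpha)=0\ \text{ if $\alpha$ violates a rule whose symbols all lie in }C, \tag{3.1}
$$

$$
\mu_{C'}\ \text{is the marginal of}\ \mu_C\ \text{ for contexts }C'\subset C, \tag{3.2}
$$

$$
\mu_{\{Z_t\}}(z)=\frac1r+\frac\theta\Theta\Big(\mathbb 1_{\{z=\omega_t\}}-\frac1r\Big),\qquad z\in\Omega,\quad t=1,\dots,T. \tag{3.3}
$$

With $c=0$, this is a problem (SP$_\theta$) whose matrix $A$ has entries $0,\pm1$. We assign each constraint to the latest stage of the variables in it.

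Let us estimate the size. There are at most $T+2^T(4q^h+\ell+1)$ large symbols, each with at most $\max\{q^h2^L,q^{D+1}\}$ values. There are at most $2^{T+W+2L}$ choices of $(l_1,\dots,l_T)$, each with at most $2^{W+2L}$ assignments. Moreover,

$$
L\le O(1)\log n,\qquad h\log q\le O(1)(n/k+\log n),\qquad D\log q\le O(1)\sqrt n\le O(1)(n/k+k).
$$

Hence both $N$ and the time needed to write down the problem are at most

$$
2^{O(1)(n/k+k\log n+T)}. \tag{3.4}
$$

Suppose that $q$ divides $\#\Phi$, and let $0\le\theta\le\Theta$. Given $\omega$, draw $\zeta_1,\dots,\zeta_T$ independently, taking $\zeta_t=\omega_t$ with probability $\theta/\Theta$ and a uniform element of $\Omega$ otherwise. Let $\mu_C$ be the conditional law, given $\omega$, of the true values of the symbols of $C$ in the scenario $\zeta$. This is a policy, and it satisfies (3.1)–(3.3). Thus (SP$_\theta$) is feasible.

### 3.3 Why small disturbances do not help

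Suppose now that $q$ does not divide $\#\Phi$. Let $\theta=1$ and fix a policy. In Steps 1–3 we also fix a scenario $\omega$ in which all the constraints hold.

If the symbols in a condition $E$ form a context $C$, we denote by $\mu[E]$ the $\mu_C$-mass of the assignments satisfying $E$. By (3.2), any larger context gives the same number. Within one context, $\mu$ is an ordinary probability distribution under which the rules hold. We never assume that all the symbols have a joint distribution.

A symbol is *right* if it equals its true value in $\omega$, and *wrong* otherwise. Let $F_t$ be the condition that $Z_t$ is wrong but has the tag $\tau_t$. By (3.3),

$$
\mu[F_t]\le2^{-L}. \tag{3.5}
$$

**Step 1: locating $k$ stages.** Compare $\beta_{t,1},\beta_{t,2},\dots$ with the bits of $\tau_t$. The *outcome* at stage $t$ is the position $o\in\{1,\dots,L\}$ of the first disagreement, or a star $*$ if there is none. Its *weight* is $o$ in the first case and $L$ in the second, which is the number of bits it specifies. By (3.3) and (R1),

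$$
\mu[\,*\text{ at }t\,]\ge1/\Theta,\qquad\mu[\,o\text{ at }t\,]\le2^{-o}\quad(o\ne*). \tag{3.6}
$$

A *record* $R$ is a sequence of outcomes at specified consecutive stages. Its weight is the sum of their weights, and $U(R)$ is the set of its starred stages. Suppose that $R$ has weight at most $W+L$ and that $E$ is a condition on at most five large symbols. Then all $L$ bits of one more stage fit into the context. Therefore

$$
\mu[R,E]=\sum_o\mu[Ro,E],\qquad\mu[R,E]=\sum_o\mu[oR,E], \tag{3.7}
$$

where $o$ runs over all outcomes and each identity holds whenever the added stage exists.

Call a record *open* if it begins with a star, has fewer than $k$ stars, and has weight at most $W$. For each $s=1,\dots,T$ we form a tree $\mathcal T_s$ of records starting at stage $s$. Its root is the empty record. Its internal nodes are the root and the open records ending before $T$, and the children of an internal node $R$ are all the records $Ro$. Every node has weight at most $W+L$.

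By (3.7), $\mu[R,E]$ is the sum of $\mu[R',E]$ over the leaves $R'$ below $R$. In particular, the sum of $\mu[R,E]$ over any antichain of nodes of $\mathcal T_s$ is at most $\mu[E]$.

A leaf that begins with a star is of one of three kinds:

- *complete*, if it has $k$ stars;
- *late*, if it is open and ends at $T$;
- *heavy*, if it has fewer than $k$ stars and weight greater than $W$.

By (3.6), the total mass of these leaves in all $T$ trees is at least $T/\Theta=4k$. To bound the last two kinds, we show that the trees overlap little. Let $R'$ be empty or be a single outcome at stage $t+1$. Then

$$
\sum_{R\text{ open, ending at }t}\mu[RR']\le(k-1)\,\mu[R']. \tag{3.8}
$$

Indeed, form a tree by extending $R'$ to the left, as long as the added part has weight at most $W$ and stage 1 has not been reached. The second identity in (3.7) applies at all its internal nodes, and every record $RR'$ in (3.8) is one of its nodes. Among the open records ending at $t$ with exactly $j$ stars, none is a proper suffix of another, because each begins with a star. They therefore give an antichain, of mass at most $\mu[R']$. Summing over $j=1,\dots,k-1$ proves (3.8).

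Taking $t=T$ and $R'$ empty, we see that the late leaves have total mass at most $k-1$.

In a heavy leaf, the outcomes other than stars have total weight greater than $W-kL=T$. Each such outcome $o$ ends a prefix $Ro$ with $R$ open, and the leaves below this prefix have mass $\mu[Ro]$. Hence, by (3.8) and (3.6),

$$
T\sum_{R\text{ heavy}}\mu[R]\ \le\ \sum_{t=1}^{T-1}\sum_{o=1}^Lo\sum_{R\text{ open, ending at }t}\mu[Ro]\ \le\ T(k-1)\sum_{o\ge1}o2^{-o}=2T(k-1).
$$

Consequently,

$$
\sum_{R\text{ complete}}\mu[R]\ge4k-3(k-1)\ge2 . \tag{3.9}
$$

**Step 2: at complete leaves the claim is mostly right.** Let $R$ be complete and $U=U(R)$. Under $R$, rule (R1) shows for $t\in U$ that either $Z_t$ is right or $F_t$ holds. Apply (R4) in the context formed by the bits of $R$ and the at most five symbols of that rule. This gives

$$
\mu[R,\Pi_{U,i}\text{ wrong}]\le\mu[R,\Pi_{U,i-1}\text{ wrong}]+\sum_{t=1}^T\mu[R,F_t].
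$$

The symbol $\Pi_{U,0}$ is always right, and $\Pi_{U,\ell}=V_U$. We sum over $i$, over the complete leaves of $\mathcal T_s$ and over $s$. By (3.5),

$$
\sum_{R\text{ complete}}\mu[R,V_{U(R)}\text{ wrong}]\le\ell\,T^22^{-L}. \tag{3.10}
$$

**Step 3: a wrong claim must have become right.** For a node $R$ put $f(R):=\mu[R,V_{U(R)}\text{ right}]$. At the roots $f=0$, by (R5) and $S(\emptyset)\ne0$.

Let $R$ be an internal node whose children add stage $t$, and let $U=U(R)$. For $w\in\mathbb F^h$, with prefixes $w_{[i]}$, put

$$
\lambda_R(w):=\sum_{i=0}^{h-1}\mu\big[R,\ V_{U,w_{[i]}}\text{ wrong},\ V_{U,w_{[i+1]}}\text{ right}\big].
$$

Only the child $R*$ changes the set $U$. Hence (3.7) gives

$$
\sum_of(Ro)-f(R)=\mu[R*,V_{U\cup\{t\}}\text{ right}]-\mu[R*,V_U\text{ right}].
$$

The symbols $V_{U\cup\{t\}}$ and $V_{U,a_t}$ have the same true value. By (R1) and (R3),

$$
\mu[R*,V_{U\cup\{t\}}\text{ right}]\le\mu[R*,V_{U,a_t}\text{ right}]+\mu[R*,F_t].
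$$

Telescoping along the prefixes of $a_t$, and then using (3.7), we also have

$$
\mu[R*,V_{U,a_t}\text{ right}]-\mu[R*,V_U\text{ right}]\le\lambda_R(a_t).
$$

Thus

$$
\sum_of(Ro)-f(R)\le\mu[R,F_t]+\lambda_R(a_t). \tag{3.11}
$$

Let $\Lambda_t(w)$ be the sum of $\lambda_R(w)$ over the internal nodes, of all the trees, whose children add stage $t$. In each tree these nodes form an antichain. Summing (3.11) over all internal nodes and using (3.5), we find that the sum of $f$ over all leaves is at most $T^22^{-L}+\sum_t\Lambda_t(a_t)$.

Combine this with (3.9), (3.10) and the inequality $(\ell+1)T^22^{-L}\le1$. We conclude that

$$
\sum_{t=1}^T\Lambda_t(a_t)\ge1\quad\text{in every scenario in which the policy is feasible.} \tag{3.12}
$$

**Step 4: nonanticipativity makes this unlikely.** The formula for $\Lambda_t(\cdot)$ makes sense in every scenario. It involves only decisions of stages before $t$, and only tags and true values dated before $t$. So the whole function $\Lambda_t(\cdot)$ is determined by $\omega_{[t-1]}$. The same is true of the event $\mathcal A_t$ that all constraints of the stages before $t$ hold.

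Assume $\mathcal A_t$, so that $\Lambda_t\ge0$. The following argument uses only contexts dated before $t$. Take a node $R$ contributing to $\Lambda_t$, let $U=U(R)$, and let $v\in\mathbb F^i$ with $i<h$. By (R2), for every $z\in\mathbb F$,

$$
\mu[R,V_{U,v}\text{ wrong},V_{U,(v,z)}\text{ right}]\le\mu[R,\ G_{U,v}\text{ wrong},\ G_{U,v}(z)=S(a_U,v,z)].
$$

The right hand sides, for all $z$, refer to one and the same context. A wrong polynomial agrees with the true one at no more than $D$ points, so their sum over $z$ is at most $D\mu[R]$.

It follows that the average of $\lambda_R(w)$ over $w\in\mathbb F^h$ is at most $hD\mu[R]/q$. In each tree the nodes in question have total mass at most one. Hence the average of $\Lambda_t(w)$ is at most $ThD/q$.

Since $a_t$ is uniform and independent of $\omega_{[t-1]}$, inequality (3.12) yields

$$
\mathrm{Prob}\{\text{all constraints hold}\}\le\sum_{t=1}^T\mathbb E\big[\mathbb 1_{\mathcal A_t}\Lambda_t(a_t)\big]\le\frac{T^2hD}q\le\frac1n ,
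$$

where we used $T,h,D\le n$ and $q\ge n^5$. For a randomized policy the same bound follows by conditioning on its internal randomness. We have proved the following statement, which needs no complexity assumption.

**Theorem 2** *Let $\Phi$ be a sparse formula with a sufficiently large number $n$ of variables, let $q\in[n^5,2n^5]$ be prime, and let $k\ge2$ and $\Theta\ge1$ be integers with $T=4k\Theta\le n$. Within the size and time bound* (3.4) *one can construct data of* (SP$_\theta$) *with $T$ random stages and $c=0$ such that:*

(a) *if $q$ divides $\#\Phi$, then* (SP$_\theta$) *is feasible for every $\theta\in[0,\Theta]$;*

(b) *otherwise, every policy satisfies the constraints of* (SP$_1$) *with probability at most $1/n$.*

### 3.4 What is difficult?

We make the following assumption.

(A1) There is $\gamma\in(0,1]$ such that no bounded error randomized algorithm decides satisfiability of sparse formulas in time $O(2^{\gamma n})$.

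The randomized exponential time hypothesis is the same assertion for all formulas with at most three literals per clause. It implies (A1). Indeed, the sparsification lemma [14] writes such a formula, for any $\eta>0$ and in time $2^{\eta n}n^{O(1)}$, as a disjunction of at most $2^{\eta n}$ such formulas with $O_\eta(n)$ clauses each. Replacing each variable by a cycle of copies makes these formulas sparse, with a linear number of variables.

Consider an algorithm whose factor on the instances of Theorem 2 is at most $\Theta$. Run it on a simulated scenario, stop it if it exceeds its time bound, and check the constraints. The check succeeds with probability at least $1/2$ in case (a), and at most $1/n$ in case (b). Thus $O(\log n)$ runs decide whether $q$ divides $\#\Phi$, with error probability at most $n^{-2}$.

For large $n$ the interval $[n^5,2n^5]$ contains $n+1$ primes. Since $\#\Phi\le2^n$, they all divide $\#\Phi$ only if $\#\Phi=0$. Hence, if the algorithm runs in time $O(N^p)$ with $p\ge1$, we decide satisfiability for large $n$ in time

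$$
2^{C_0p(n/k+k\log n+T)}, \tag{3.13}
$$

where $C_0\ge1$ is an absolute constant.

Let $p$ be fixed and take $k:=\lceil4C_0p/\gamma\rceil$. Whenever $T\le n/k$, the bound (3.13) is at most $2^{3\gamma n/4}$ for large $n$, which contradicts (A1). We use this in two ways.

- For a fixed horizon $T'\ge4k$, take $\Theta:=\lfloor T'/(4k)\rfloor\ge T'/(8k)$ and append $T'-T$ idle stages.
- For an unrestricted horizon, take $\Theta:=\lfloor n/(4k^2)\rfloor$. Then $\log N\le O(1)n/k$ by (3.4), so $\Theta$ is at least an absolute constant times $(\log N)/k$.

Finally, let $\Theta$ be a fixed integer and take $k:=\lceil\sqrt{n/\log n}\,\rceil$. For large $n$, both $n/k+k\log n+T$ and $\log N$ are at most $O(1)\sqrt{n\log n}$. With $p=\kappa\log N/\log\log N$, the exponent in (3.13) is at most $O(1)\kappa n$. For small $\kappa$ this again contradicts (A1). We obtain our main result.

**Theorem 3** *Under assumption* (A1) *there is $\kappa>0$ such that the following holds for problems* (SP$_\theta$), *even with $c=0$ and $\varepsilon=1/2$.*

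(a) *For every $p\ge1$ and every fixed $T\ge p/\kappa$, no algorithm with running time $O(N^p)$ has factor $\kappa T/p$ on all problems with $T$ random stages.*

(b) *For every $p\ge1$, no algorithm with running time $O(N^p)$ has factor $\max\{1,(\kappa/p)\log N\}$ on all problems.*

(c) *No algorithm with running time $O(N^{\kappa\log N/\log\log N})$ has a constant factor, however large, on all problems.*

Let us compare this with the benchmark.

**Observation 1** For fixed $\varepsilon$, linear decision rules have factor $O(\log N)$ by Theorem 1(b). By Theorem 3(b), no polynomial time method has factor $o(\log N)$. The latter statement is not confined to decision rules. It covers sampling, cutting planes, reoptimization at every stage, and any combination of these.

**Observation 2** For fixed $T$ and large $T/\Theta$, Theorems 1(a) and 3(a) show that the best exponent of $N$ compatible with factor $\Theta$ is of order $T/\Theta$. So cutting the horizon into $\Theta$ pieces and solving each piece on its full scenario tree is optimal, up to a constant in the exponent. In particular, factor 100 requires an exponent of the same order in $T$ as an exact solution.

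**Observation 3** The difficulty is not caused by a lack of complete recourse. Relax the constraints of each stage, written as inequalities, by a nonnegative variable of unit cost. The recourse is then complete and fixed. In case (a) of Theorem 2 we have $\mathrm{Opt}(\Theta)=0$. In case (b), every feasible policy for $\theta=1$ pays a positive amount with probability at least $1-1/n$. Theorem 3 therefore also applies to algorithms that return feasible policies for such problems with cost at most any finite multiple of $\mathrm{Opt}(\Theta)$.

## 4 Random technology matrices

Now let the constraints of stage $t$ multiply the decisions of earlier stages by coefficients that are affine in $\theta\xi_t$. The coefficients of $y_t$ in these constraints stay deterministic, so the recourse is fixed in the sense of [20, Section 3.2]. The amplification factor is defined as before. Such constraints can force the falsifications at different stages to be independent, and then no search for genuine challenges is needed.

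Let $2\le k\le n$, and let $\Theta\ge1$ be any integer. We use the symbols and rules of Section 3.2 with

$$
T:=k,\qquad L:=\lceil\log(2(\ell+1)k\Theta)\rceil .
$$

All $kL$ bits now fit into one context. Keep (3.1) and (3.2), and replace (3.3) by

$$
\mu_{C\cup\{Z_t\}}(\alpha,z)=\mu_C(\alpha)\Big[\frac1r+\frac\theta\Theta\Big(\mathbb 1_{\{z=\omega_t\}}-\frac1r\Big)\Big] \tag{4.1}
$$

for all contexts $C$ that are dated before $t$ and have at most four large symbols. The count that led to (3.4) now bounds the size and the construction time by

$$
2^{O(1)(n/k+k\log(n\Theta))}. \tag{4.2}
$$

If $q$ divides $\#\Phi$, the policy of Section 3.2 satisfies (4.1) for all $\theta\le\Theta$, because the $\zeta_t$ are independent given $\omega$.

Suppose that $q$ does not divide $\#\Phi$. Let $\theta=1$, and consider a scenario in which a given policy is feasible. Let $R_t$ be the record with stars at stages $1,\dots,t$, let $U_t:=\{1,\dots,t\}$, and put $\pi:=\Theta^{-1}+(1-\Theta^{-1})2^{-L}$. For a condition $E$ on at most four large symbols dated before $t$, constraint (4.1) and rule (R1) give

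$$
\mu[R_t,E]=\pi\,\mu[R_{t-1},E],\qquad\mu[R_t,F_t]\le2^{-L}\mu[R_{t-1}].
$$

In particular, $\mu[R_t]=\pi^t$. Define $\nu[E]:=\pi^{-k}\mu[R_k,E]$. On any five large symbols this is a probability distribution under which the rules hold and each $Z_t$ has the tag $\tau_t$. For conditions on at most four large symbols dated no later than $t$, we have $\nu[E]=\pi^{-t}\mu[R_t,E]$. Hence $\nu[F_t]\le2^{-L}/\pi\le\Theta2^{-L}$.

Put $\Lambda_t(w):=\pi^{-(t-1)}\lambda_{R_{t-1}}(w)$. The arguments of Steps 2 and 3, applied to $\nu$, give

$$
\nu[V_{U_k}\text{ wrong}]\le\ell k\Theta2^{-L},\qquad\nu[V_{U_t}\text{ right}]-\nu[V_{U_{t-1}}\text{ right}]\le\Theta2^{-L}+\Lambda_t(a_t).
$$

Since $\nu[V_\emptyset\text{ right}]=0$, it follows that

$$
\sum_t\Lambda_t(a_t)\ge1-(\ell+1)k\Theta2^{-L}\ge\tfrac12 .
$$

As in Step 4, the function $\Lambda_t(\cdot)$ is determined by $\omega_{[t-1]}$. On $\mathcal A_t$ it is nonnegative, and its average is at most $\pi^{-(t-1)}hD\mu[R_{t-1}]/q=hD/q$. So the policy is feasible with probability at most $2khD/q\le1/n$.

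Now fix $T=k$ and take $\Theta:=2^{\lfloor n/T^2\rfloor}$. By (4.2), $\log N\le O(1)n/T$ for large $n$. If $\kappa$ is small, then $N^{\kappa/T}\le\Theta$. If also $\kappa T\ge1$, an algorithm with factor $N^{\kappa/T}$ and running time $O(N^{\kappa T})$ would decide satisfiability, as in Section 3.4, in time $2^{O(1)\kappa n}$. This proves the following result.

**Theorem 4** *Under assumption* (A1) *there is $\kappa>0$ with the following property. For every fixed $T\ge1/\kappa$, no algorithm with running time $O(N^{\kappa T})$ has factor $N^{\kappa/T}$ on all problems with $T$ random stages, fixed recourse and random technology matrices. In particular, on this class no polynomial time algorithm has factor $N^{o(1)}$, or a factor depending on $T$ alone.*

We close with the limits of these results.

**Remark 1** Theorems 3 and 4 concern the worst case. They do not deny that nonlinear policies are much better than linear ones in particular models. They show that, under (A1), a guarantee of smaller order has to use some special structure of the model.

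**Remark 2** Linearity in Theorem 1 refers to the indicator vectors $\xi_t$. A linear rule is thus a sum of functions of the individual outcomes $\omega_t$. In the instances of Theorem 2 these indicators are themselves the random right hand sides, so there the notion coincides with linearity in the data.

**Remark 3** In our instances the number $r$ of outcomes per stage grows with the size of the problem, although all outcomes are listed in the input. The proof uses this: a challenge with many bits survives the scaling with weight $1/\Theta$. We have not proved a corresponding lower bound for disturbances with independent Gaussian or symmetric $\pm1$ entries. We do not know whether a constant factor is attainable in polynomial time for those distributions.

## References

[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz, AM with multiple Merlins, *Proc. 29th IEEE Conference on Computational Complexity*, 2014, 44–55.

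[2] A. Ben-Tal, L. El Ghaoui and A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.

[3] A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski, Adjustable robust solutions of uncertain linear programs, *Mathematical Programming*, 99 (2004), 351–376.

[4] D. Bertsimas and V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization, *Mathematical Programming*, 134 (2012), 491–531.

[5] D. Bertsimas, D.A. Iancu and P.A. Parrilo, A hierarchy of near-optimal policies for multistage adaptive optimization, *IEEE Transactions on Automatic Control*, 56 (2011), 2809–2824.

[6] M. Bodur and J. Luedtke, Two-stage linear decision rules for multi-stage stochastic programming, arXiv:1701.04102.

[7] A. Condon, J. Feigenbaum, C. Lund and P. Shor, Random debaters and the hardness of approximating stochastic functions, *SIAM Journal on Computing*, 26 (1997), 369–400.

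[8] M. Dyer and L. Stougie, Computational complexity of stochastic programming problems, *Mathematical Programming*, 106 (2006), 423–432.

[9] O. El Housni and V. Goyal, On the optimality of affine policies for budgeted uncertainty sets, *Mathematics of Operations Research*, 46 (2021), 674–711.

[10] U. Feige, K. Jain, M. Mahdian and V. Mirrokni, Robust combinatorial optimization with exponential scenarios, *Proc. 12th IPCO*, 2007, 439–453.

[11] V. Guigues, A. Juditsky and A. Nemirovski, Constant depth decision rules for multistage optimization under uncertainty, arXiv:2005.13387.

[12] G.A. Hanasusanto, D. Kuhn and W. Wiesemann, A comment on "Computational complexity of stochastic programming problems", *Mathematical Programming*, 159 (2016), 557–569.

[13] R. Impagliazzo, C. Moore and A. Russell, An entropic proof of Chang's inequality, *SIAM Journal on Discrete Mathematics*, 28 (2014), 173–176.

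[14] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences*, 63 (2001), 512–530.

[15] D. Kuhn, W. Wiesemann and A. Georghiou, Primal and dual linear decision rules in stochastic and robust optimization, *Mathematical Programming*, 130 (2011), 177–209.

[16] G. Lan and Z. Zhou, Dynamic stochastic approximation for multi-stage stochastic optimization, arXiv:1707.03324.

[17] V. Leclère, SDDP has polynomial iteration complexity in the horizon, arXiv:2610.12713.

[18] C. Lund, L. Fortnow, H. Karloff and N. Nisan, Algebraic methods for interactive proof systems, *Journal of the ACM*, 39 (1992), 859–868.

[19] A. Nemirovski and A. Shapiro, Convex approximations of chance constrained programs, *SIAM Journal on Optimization*, 17 (2006), 969–996.

[20] A. Shapiro and A. Nemirovski, On complexity of stochastic programming problems, in: V. Jeyakumar and A. Rubinov (eds.), *Continuous Optimization*, Springer, 2005, 111–146.

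[21] H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics*, 3 (1990), 411–430.

[22] J. Zhang and P. Jaillet, Efficient online mirror descent stochastic approximation for multi-stage stochastic programming, arXiv:2506.15392.
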